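# Gram Matrix Error Analysis of D-1 Tensor Reduction – Lower Bounds and Applications to Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

D-1 tensor reduction replaces each image or video by a small core, so that retrieval and clustering can be run on the cores. Its existing error bounds concern reconstruction, while these tasks depend on the Gram matrix. Here we determine, in the worst case, how well any choice of factor matrices can preserve the Gram matrix in spectral norm. Consider all data sets with a fixed number $d\ge2$ of compressed modes whose PCA errors are at most those of a given spectrum $\lambda$. Up to constant factors and rounding, the subspace size needed to guarantee error $\tau$ is the square root of $\sum_{a,b}\min(1,\lambda_a\lambda_b/\tau^2)$. Products of eigenvalues thus replace the single eigenvalue of the Eckart-Young theorem. For $\lambda_a=\theta^a$ with $0<\theta<1$, PCA with $k$ components has error of order $\theta^k$, but the best $k\times k$ cores have worst-case error $\theta^{(1+o(1))k/\sqrt2}$. Our upper bounds use weighted, data-dependent factors. They preserve all K-means costs within $1\pm\varepsilon$ with size $O(dK/\varepsilon)$ per mode, where known bounds for random Kronecker sketches are quadratic in $1/\varepsilon$.

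## 1. Introduction

Collections of images and videos are often compressed with one small factor matrix per mode. De Lathauwer *et al.* [4] developed the high order SVD, and Ye [15] proposed two-sided low rank approximation of a set of matrices. Ding, Huang and Luo [5] formulated D-1 factorization, which compresses every mode except the data index. They bounded its optimal reconstruction error by eigenvalue tails, in the spirit of the Eckart-Young theorem [6]. Their procedure of truncating one mode after another was also analyzed by Vannieuwenhoven *et al.* [14]. Fahrbach and Ghadiri [7] showed that its approximation ratio is tight.

The reason given in [5] for leaving the data index uncompressed is that distances and K-means costs can be computed from the cores. This is exact for the *reconstructed* tensors. It leaves open how faithful the cores can be to the *original* tensors.

For vectors this is well understood. PCA gives the best low rank approximation of the Gram matrix, and Cohen *et al.* [2] showed that $\lceil K/\varepsilon\rceil$ components preserve all rank-$K$ projection costs, up to an additive constant. The PCA map, however, is not in general a Kronecker product. For Kronecker maps, Iwen *et al.* [9] analyzed random factors. Haselby *et al.* [8, Corollary 26] showed that they preserve projection costs with size $O(d^2K/\varepsilon^2)$ per mode, up to logarithms. We know of no earlier result that identifies the best accuracy available to data-dependent factors. Our contributions are:

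1) We prove a lower bound on the worst-case Gram error that holds for all factor matrices, orthonormal or not, and a constructive upper bound. For fixed order they determine the required subspace size up to constant factors and rounding, for every PCA error curve.

2) We show that size $80dK/\varepsilon$ per mode preserves all rank-$K$ projection costs, including K-means costs. For projection costs this is optimal up to a constant when $d$ is fixed and $\varepsilon\le1/(4d)$.

3) We show that in the worst case a core with $k^d$ entries is less accurate than PCA with only $k$ components. The loss is a power of $\log k$ for summable power-law spectra, and a factor $\sqrt2$ in the exponent for geometric spectra.

## 2. Gram error analysis of D-1 reduction

The input is a set of tensors $X_1,\dots,X_N\in\mathbb R^{n_1\times\cdots\times n_d}$, that is, a tensor of order $D=d+1$. We write $X$ for the matrix whose columns are the vectorized $X_\ell$. Arbitrary factors $U_i\in\mathbb R^{n_i\times k_i}$ produce the cores

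$$M=(U_1\otimes\cdots\otimes U_d)^TX .$$

For images this reads $M_\ell=U_1^TX_\ell U_2$. With $\Gamma_X=X^TX$ and $\Gamma_M=M^TM$, the *Gram error* is

$$\|\Gamma_M-\Gamma_X\|=\max_{\|z\|=1}\Big|\,\big\|\textstyle\sum_\ell z_\ell M_\ell\big\|_F^2-\big\|\sum_\ell z_\ell X_\ell\big\|_F^2\Big|. \tag{1}$$

Unmarked matrix norms are spectral norms. Gram error $\delta$ implies that every squared distance $\|X_\ell-X_m\|_F^2$ is preserved within $2\delta$.

### 2.1. PCA error curves

For a summable sequence $\lambda_1\ge\lambda_2\ge\cdots\ge0$, define

$$J_\lambda(j)=\sum_{a>j}\lambda_a,\qquad \varphi_\lambda(t)=\sum_a\min(\lambda_a,t),\qquad s_\lambda(\tau)=\sum_{a,b}\min\Big(1,\frac{\lambda_a\lambda_b}{\tau^2}\Big). \tag{2}$$

Finite lists are sorted and padded with zeros. A subscript $X$ refers to the spectrum of $\Gamma_X$, so $J_X(j)$ is the error of uncentered PCA with $j$ components. The function $s_\lambda$ is continuous and nonincreasing, and

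$$s_\lambda(\tau/c)\le c^2s_\lambda(\tau)\qquad(c\ge1). \tag{3}$$

We say that $\mu$ is *dominated* by $\lambda$ if $J_\mu(j)\le J_\lambda(j)$ for all $j\ge0$.

**Lemma 1** *(a) $\mu$ is dominated by $\lambda$ if and only if $\varphi_\mu\le\varphi_\lambda$. (b) In that case $s_\mu\le s_\lambda$. (c) The spectrum of a positive semidefinite matrix is dominated by its diagonal. In particular, $\varphi_X(t)\le\sum_\ell\min(\|X_\ell\|_F^2,t)$.*

*Proof.* Part (a) follows from $\varphi(t)=\min_j(jt+J(j))$ and $J(j)=\sup_{t>0}(\varphi(t)-jt)$. By (a), $\sum_a\min(1,y\mu_a)\le\sum_a\min(1,y\lambda_a)$ for all $y\ge0$. Applying this to the two indices of $s$ in turn gives (b). For (c), the $j$ largest eigenvalues have sum at least that of the $j$ largest diagonal entries, and the totals agree. □

Let $\mathcal C_d(\lambda)$ be the class of data sets with $d$ modes, of any sizes $N,n_1,\dots,n_d$, whose spectrum is dominated by $\lambda$. The best error that can be guaranteed from the curve $J_\lambda$ with subspace size $k\ge1$ is

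$$E_d(k;\lambda)=\sup_{X\in\mathcal C_d(\lambda)}\ \inf_{U_1,\dots,U_d:\ k_i\le k}\|\Gamma_M-\Gamma_X\|. \tag{4}$$

### 2.2. 2D tensor: PCA

Let $d=1$, and let $\mu$ be the spectrum of $\Gamma_X$. Since $\Gamma_M$ has rank at most $k$, the least Gram error is $\mu_{k+1}$, and PCA attains it.

**Proposition 2** $E_1(k;\lambda)=\sup\{\tau\ge0:\ \varphi_\lambda(\tau)\ge(k+1)\tau\}$.

*Proof.* If $X\in\mathcal C_1(\lambda)$ has $\mu_{k+1}=\tau$, then $\varphi_\lambda(\tau)\ge\varphi_X(\tau)\ge(k+1)\tau$. Conversely, let $\varphi_\lambda(\tau)\ge(k+1)\tau$. Since $\varphi_\lambda$ is concave and nondecreasing with $\varphi_\lambda(0)=0$, we have $\varphi_\lambda(t)\ge(k+1)\min(\tau,t)$ for all $t$. Thus $k+1$ orthogonal vectors of squared norm $\tau$ form a member of the class. □

So for vectors, the size needed for error $\tau$ is within one of $\sum_a\min(1,\lambda_a/\tau)$.

### 2.3. 3D and higher tensors

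Define

$$\omega_\lambda(x)=\inf\{\tau>0:\ s_\lambda(\tau)\le x^2\}. \tag{5}$$

This is a smoothed version of the $x^2$-th largest of the numbers $\sqrt{\lambda_a\lambda_b}$. Our main result is the following.

**Theorem 3** *For every summable $\lambda$, every $d\ge2$ and every $k\ge3$,*

$$\frac1{\sqrt2}\,\omega_\lambda(14k)\ \le\ E_d(k;\lambda)\ \le\ 4d\,\omega_\lambda(k/2). \tag{6}$$

*The lower bound also holds for $k=1,2$. For $\tau>0$, the least size $k^*\ge1$ with $E_d(k^*;\lambda)\le\tau$ satisfies*

$$\frac1{20}\sqrt{s_\lambda(\tau)}\ \le\ k^*\ \le\ \max\Big(3,\ \big\lceil 8d\sqrt{s_\lambda(\tau)}\,\big\rceil\Big). \tag{7}$$

**Remark 1** *The lower bound uses images with at most $2k$ rows and columns. It needs only $k_1\le k$, and the other factors may have any size.*

**Remark 2** *The lower bound concerns the worst member of the class. Individual members can be easier. For example, any set of $k\times k$ images can be kept without error.*

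Eq.(7) follows from Eq.(6). If $k\ge8d\sqrt{s_\lambda(\tau)}$, then Eq.(3) gives $\omega_\lambda(k/2)\le\tau/(4d)$. If $E_d(k;\lambda)\le\tau$, then $\omega_\lambda(14k)\le\sqrt2\,\tau$, so $s_\lambda(\tau)\le2s_\lambda(\sqrt2\,\tau)\le392k^2$.

We prove the lower bound next and the upper bound in §3.2.

### 2.4. Proof of the lower bound

It suffices to treat $d=2$. Further modes can be given size one, and their factors then multiply $\Gamma_M$ by a scalar that can be absorbed in $U_2$. Put $Z=U_1U_1^T$ and $Z'=U_2U_2^T$. The cores of two images $A,B$ have inner product

$$\langle U_1^TAU_2,\ U_1^TBU_2\rangle=\langle ZAZ',B\rangle. \tag{8}$$

We use a few strong images and many weak ones. The weak images may be far below the error tolerance, but their inner products with the strong images are not. Preserving these inner products will force $Z$ to have large rank.

Fix $0<\tau<\omega_\lambda(14k)$ and rescale so that $\tau=1$. Then $s_\lambda(1)>196k^2$, and we must force error at least $1/\sqrt2$.

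**A) Reduction to mixed pairs.**

If $\varphi_\lambda(1)\ge k+1$, the vectors in Proposition 2, viewed as images with one column, force error at least 1. So assume $\varphi_\lambda(1)<k+1$.

Let $h\le k$ be the number of $\lambda_a$ greater than 1. The pairs with $a,b\le h$ or $a,b>h$ contribute at most $\varphi_\lambda(1)^2\le4k^2$ to $s_\lambda(1)$. Hence

$$R=\sum_{a\le h<b}\min(1,\lambda_a\lambda_b)>96k^2, \tag{9}$$

and in particular $h\ge1$.

Let $\psi(t)=\sum_{a\le h}\min(\lambda_a,t)$. It satisfies $\psi(1)=h$, increases strictly on $[1,\lambda_1]$, and is constant afterwards. Let $\bar q$ be the largest integer with $2^{\bar q}h\le\psi(\lambda_1)$. For $0\le q\le\bar q$, define $t_q\in[1,\lambda_1]$ by $\psi(t_q)=2^qh$, and put $t_{\bar q+1}=\infty$.

Let $m_q$ be the sum of those positive $\lambda_b$, $b>h$, for which $t_q\le1/\lambda_b<t_{q+1}$. Such an index $b$ contributes $\lambda_b\psi(1/\lambda_b)\le2\lambda_b\psi(t_q)$ to $R$. Therefore

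$$R\le2\sum_qm_q\,\psi(t_q). \tag{10}$$

**B) Choice of weights.**

Put $n=2k$ and

$$\nu_q=\Big\lfloor\frac{\psi(t_q)}{t_q}\Big\rfloor,\qquad L_q=\Big\lfloor\frac1n\sum_{p\le q}m_pt_p\Big\rfloor .$$

The ratio $\psi(t)/t$ is nonincreasing and is at least 1 on $[1,\lambda_1]$. Thus $h=\nu_0\ge\cdots\ge\nu_{\bar q}\ge1$ and $\nu_q\ge\psi(t_q)/(2t_q)$.

For $1\le a\le h$, let $q(a)$ be the largest $q$ with $\nu_q\ge a$, and put $w_a=t_{q(a)}$. Both $w_a$ and $L_{q(a)}$ are nonincreasing in $a$. Exactly $\nu_q$ indices have $q(a)\ge q$, so Eqs.(9,10) give

$$\sum_{a\le h}L_{q(a)}\ \ge\ \frac1n\sum_qm_qt_q\nu_q-h\ \ge\ \frac R{4n}-k\ \ge\ 5n. \tag{11}$$

We also have, for all $t>0$,

$$\sum_{a\le h}\min(w_a,t)\le3\psi(t). \tag{12}$$

Indeed, the terms with $w_a\le t$ sum to at most $\sum_{q:\,t_q\le t}2^qh\le2\psi(t)$. The number of other terms is either zero or $\nu_q$ for some $t_q>t$, and so is at most $\psi(t)/t$.

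We now choose $S\subseteq\{1,\dots,h\}$ such that

$$\sum_{a\in S}L_{q(a)}\ge n,\qquad \sum_{a\in S}\min(w_a,t)\le\psi(t)\ \text{ for all }t>0. \tag{13}$$

If $L_{q(1)}\ge n$, take $S=\{1\}$, which works because $w_1\le\lambda_1$. Otherwise take the multiples of 3. By monotonicity, the first sum is then at least $\frac13\sum_{a\ge3}L_{q(a)}\ge\frac13(5n-2n)$. The second is at most one third of the sum in Eq.(12).

For $a\in S$, choose integers $0\le\rho_a\le L_{q(a)}$ with sum $n$, and remove from $S$ the indices with $\rho_a=0$. Let $\rho=\max_a\rho_a$. For $1\le c\le\rho$, put $v_c=1/t_q$, where $q$ is the least index with $L_q\ge c$. Then

$$w_av_c\ge1\qquad\text{whenever }c\le\rho_a. \tag{14}$$

**C) The images.**

Let $e_u$ and $f_c$ be the standard bases of $\mathbb R^n$ and $\mathbb R^\rho$. Partition $e_1,\dots,e_n$ into groups of sizes $\rho_a$, $a\in S$. Let $W_a\in\mathbb R^{n\times\rho}$ have group $a$ as its first $\rho_a$ columns, and zeros elsewhere. The data set consists of

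$$A_a=\sqrt{w_a/\rho_a}\;W_a\quad(a\in S),\qquad B_{uc}=\sqrt{v_c}\;e_uf_c^T\quad(u\le n,\ c\le\rho).$$

Their squared norms are $w_a$ and $v_c$. At most $nL_q\le\sum_{p\le q}m_pt_p$ of the $B_{uc}$ have squared norm at least $1/t_q$. Since $\min(1/t_q,t)$ is nonincreasing in $q$, summation by parts gives

$$\sum_{u,c}\min(v_c,t)\ \le\ \sum_qm_qt_q\min(1/t_q,t)\ \le\ \sum_{b>h}\min(\lambda_b,t).$$

The last step uses $\lambda_bt_q\le1$ for each $\lambda_b$ counted in $m_q$. Together with Eq.(13) and Lemma 1, this shows that the data set lies in $\mathcal C_2(\lambda)$.

**D) The error of any factors.**

Let $k_1\le k$, and let $\delta$ be the Gram error. By Eq.(8), the entry of $\Gamma_M-\Gamma_X$ in row $A_a$ and column $B_{uc}$ is

$$\sqrt{w_av_c/\rho_a}\;(ZW_aZ'-W_a)_{uc}.$$

Each row has Euclidean norm at most $\delta$. By Eq.(14),

$$\sum_{c\le\rho_a}\|ZW_aZ'f_c-W_af_c\|^2\le\delta^2\rho_a .$$

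Now sum over $a\in S$. The vectors $W_af_c$ run through $e_1,\dots,e_n$. All the vectors $ZW_aZ'f_c$ lie in the range of $Z$, which has dimension at most $k$. Hence

$$\delta^2n\ \ge\ \sum_{u=1}^n\operatorname{dist}(e_u,\operatorname{range}Z)^2\ \ge\ n-k=\frac n2 .$$

This proves the lower bound in Eq.(6). □

## 3. Weighted D-1 reduction

### 3.1. Two reasons for weighted factors

**Distances.** Take the two $n\times n$ images $0$ and $I_n$. If $U_1,U_2$ have $k$ orthonormal columns, then $\|U_1^TU_2\|_F^2\le k$. At least a fraction $1-k/n$ of the squared distance is lost, although $\Gamma_X$ has rank one.

**Clustering.** Let $n\ge2$, $A=\operatorname{diag}(I_{n-1},0)$ and $B=e_ne_n^T$. For $0<\gamma<1$ and $\eta>0$, take the four images

$$A,\qquad(1+\eta)A,\qquad\gamma B,\qquad-\gamma B .$$

The row and column covariance matrices both have the simple smallest eigenvalue $2\gamma^2$. The least squares D-1 factorization with $k_1=k_2=n-1$ therefore discards $e_n$ in both modes, and the upper and lower bounds of [5] coincide.

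The last two cores are zero, so optimal K-means on the cores with $K=3$ merges them. On the original images this clustering costs $2\gamma^2$. Merging the first two images costs only $\eta^2(n-1)/2$. The ratio is unbounded as $\eta\to0$, however small the reconstruction error $2\gamma^2$ is.

### 3.2. Error analysis of weighted reduction

**Theorem 4** *Let $d\ge1$ and $k\ge3$. Every data set $X$ has factors with $k_i\le k$ such that $\operatorname{tr}\Gamma_M=\operatorname{tr}\Gamma_X$ and*

$$\|\Gamma_M-\Gamma_X\|\ \le\ 4d\,\omega_X(k/2)\ \le\ \frac{8d}{k}\,\|X\|_F^2 . \tag{15}$$

*It also has factors with $k_i\le k$ such that*

$$\|\Gamma_M-\Gamma_X\|\ \le\ d\,(5+\log_2k)\,\omega_X(k). \tag{16}$$

The second inequality in Eq.(15) holds because $s_X(\tau)\le\|X\|_F^4/\tau^2$. By Lemma 1(b), the first gives the upper bound of Theorem 3. The proof has four parts, and we may assume $X\ne0$.

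**A) Lowering the rank under linear constraints.**

The first lemma is the dimension count of Barvinok [1] and Pataki [11], in the form with bounded eigenvalues used by Tantipongpipat *et al.* [13]. Applying such a step repeatedly, with a choice of sign, follows the partial coloring approach to sparsification [12].

**Lemma 5** *Let $x<r$ be positive integers. Given fewer than $(x+1)(x+2)/2$ homogeneous linear equations on symmetric $r\times r$ matrices, there is a solution $Y$ with $\|Y\|\le1$ and $\operatorname{rank}(I+Y)\le(r+x)/2$.*

*Proof.* Start from $Y=0$. Let $V$ be the span of the eigenvectors of $Y$ with eigenvalues in $(-1,1)$. If $\dim V>x$, the equations have a nonzero symmetric solution supported on $V$. Add a multiple of it to $Y$, stopping when a further eigenvalue reaches $\pm1$. After at most $r$ moves, at least $r-x$ eigenvalues are $\pm1$. Replacing $Y$ by $-Y$ if necessary, at least half of them equal $-1$. □

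**B) Only large products need to be preserved.**

The second lemma uses the standard maximum principle argument of complex interpolation.

**Lemma 6** *Let $\Lambda=\operatorname{diag}(\mu_a)$ be positive definite and let $\sigma>0$. Suppose that $\|C\|\le1$, and that $C_{ab}=0$ whenever $\mu_a\mu_b>\sigma^2$. Then $\|\Lambda^{1/2}C\Lambda^{1/2}\|\le\sigma$.*

*Proof.* The entire function $F(z)=\sigma^{-2z}\Lambda^zC\Lambda^z$ has entries $(\mu_a\mu_b/\sigma^2)^zC_{ab}$. By hypothesis it is bounded on the half-plane $\operatorname{Re}z\ge0$. On the imaginary axis $\Lambda^z$ is unitary, so $\|F(z)\|\le1$ there.

A bounded analytic function on a closed half-plane is bounded by its supremum on the boundary (Phragmén-Lindelöf). Applying this to $u^*F(z)v$ for unit vectors $u,v$ gives $\|F(1/2)\|\le1$. □

**C) One reduction step.**

Each step changes the spectrum, which could make later steps more expensive. Two extra equations prevent this.

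**Proposition 7** *Suppose $s_X(\tau)\le\kappa^2$ with $\tau,\kappa>0$, mode $i$ has size $r$, and $x$ is an integer with $\max(2,\kappa)\le x<r$. Then some factor on mode $i$ with at most $(r+x)/2$ columns produces a data set $X'$ with*

$$\|\Gamma_{X'}-\Gamma_X\|\le\frac{\tau\kappa}{x},\qquad\operatorname{tr}\Gamma_{X'}=\operatorname{tr}\Gamma_X,\qquad s_{X'}(\tau)\le s_X(\tau).$$

*Proof.* Write the thin SVD as $X=P\Lambda^{1/2}O^T$, with $\Lambda=\operatorname{diag}(\mu_a)$ positive definite. For a symmetric $r\times r$ matrix $Y$, put

$$C=P^T(I\otimes\cdots\otimes Y\otimes\cdots\otimes I)P,$$

with $Y$ in position $i$. Then $C$ is symmetric, depends linearly on $Y$, and satisfies $\|C\|\le\|Y\|$.

Let $\sigma=\tau\kappa/x\le\tau$, $H=\{a:\mu_a>\tau\}$ and $T=\{a:\mu_a\le\tau\}$. We impose

$$C_{ab}=0\qquad\text{whenever }\mu_a\mu_b>\sigma^2, \tag{17}$$

$$\sum_{b\in T}\mu_bC_{bb}=0,\qquad\sum_{\substack{a\in H,\ b\in T\\ \mu_a\mu_b\le\tau^2}}\mu_a\mu_bC_{bb}=0. \tag{18}$$

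By Eq.(3), at most $s_X(\sigma)\le x^2$ ordered pairs occur in Eq.(17). If $(a,a)$ and $(b,b)$ occur, then so does $(a,b)$, so at most $x$ of the pairs are diagonal. By symmetry, the total number of equations is at most

$$\frac{x(x+1)}2+2<\frac{(x+1)(x+2)}2 .$$

Take $Y$ from Lemma 5, and use a factor $U$ of full column rank with $UU^T=I+Y$. Then

$$\Gamma_{X'}=O\Lambda^{1/2}(I+C)\Lambda^{1/2}O^T,$$

and Lemma 6 gives $\|\Gamma_{X'}-\Gamma_X\|\le\sigma$.

The diagonal of $\Lambda^{1/2}(I+C)\Lambda^{1/2}$ is $\beta_a=\mu_a(1+C_{aa})$. For $a\in H$, Eq.(17) gives $\beta_a=\mu_a$. With the first equation in (18), this shows that the trace is preserved. By Lemma 1(b,c),

$$s_{X'}(\tau)\ \le\ s_\beta(\tau)\ \le\ \#\{(a,b):\mu_a\mu_b>\tau^2\}+\frac1{\tau^2}\sum_{\mu_a\mu_b\le\tau^2}\beta_a\beta_b .$$

The last sum contains all of $T\times T$, none of $H\times H$, and some mixed pairs. Replacing $\beta$ by $\mu$ leaves its $T\times T$ part unchanged by the first equation in (18). It leaves the mixed part unchanged by the second. The right side therefore equals $s_X(\tau)$. □

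**D) Proof of Theorem 4.**

Let $s_X(\tau)\le\kappa^2$ with $\kappa=k/2$. This inequality persists under Proposition 7, so we can treat the modes one after another. The final $U_i$ is the product of the factors used on mode $i$.

While the current size is $r>k$, take $x=\lfloor r/2\rfloor$. Then $x\ge2$ and $x\ge(r-1)/2\ge\kappa$. The next size $r'$ satisfies $r'-1\le\frac34(r-1)$, and the last size treated has $r-1\ge k$. The total error for one mode is thus at most

$$\sum_{\text{steps}}\frac{2\tau\kappa}{r-1}\ \le\ \frac{2\tau\kappa}{k}\sum_{j\ge0}\Big(\frac34\Big)^j=4\tau .$$

For Eq.(16), let $s_X(\tau)\le k^2$ and take $\kappa=k$. The same procedure reduces a mode to size at most $2k$ with error at most $4\tau$. Then use $x=k$. Each further step costs at most $\tau$ and at least halves $r-k$, so at most $1+\log_2k$ such steps are needed.

If the relevant value of $\omega_X$ is positive, take $\tau$ equal to it. If it is zero, take $\tau$ below the least positive eigenvalue of $\Gamma_X$. Eq.(17) then forces $C=0$ at every step, and the error is zero. □

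### 3.3. Algorithm and storage

The proof is a deterministic algorithm. It makes $O(\log n_i)$ steps on mode $i$. Each step consists of one SVD of the current data and at most $n_i$ null vector and eigenvalue computations.

Storage is $\sum_in_ik_i+N\prod_ik_i$, as for orthonormal D-1 factorization. The size $k$ can be chosen in advance from the PCA spectrum by Eq.(7). The weighted cores are meant for comparing the given samples, and we claim no reconstruction bound for them.

### 3.4. Tensor clustering

For an orthogonal projection $\Pi$ on $\mathbb R^N$, let

$$\operatorname{cost}_X(\Pi)=\|X(I-\Pi)\|_F^2=\operatorname{tr}\big((I-\Pi)\Gamma_X\big).$$

The K-means cost of a partition is the case where $\Pi$ averages within clusters [2].

**Theorem 8** *Let $d,K\ge1$ and $0<\varepsilon<1$.*

*(a) If $k\ge80dK/\varepsilon$, every data set has factors with $k_i\le k$ such that*

$$|\operatorname{cost}_M(\Pi)-\operatorname{cost}_X(\Pi)|\le\varepsilon\operatorname{cost}_X(\Pi)\quad\text{for all }\Pi\text{ of rank at most }K. \tag{19}$$

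*In particular, an optimal K-means clustering of the cores is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of optimal for the original tensors.*

*(b) If $\varepsilon\le1/(4d)$, there is a data set for which Eq.(19) requires $k_i\ge K/(4d\varepsilon)$ in every mode. This remains true if a constant may be added to $\operatorname{cost}_M$.*

Part (a) passes from a regularized spectral bound to projection costs. That idea is due to Cohen, Musco and Musco [3]; see also [10, Theorem 9]. The gain of a factor $1/\varepsilon$ comes from the rate $1/k$ in Eq.(15).

*Proof.* (a) If $J_X(K)=0$, then $\omega_X(k/2)=0$ and Theorem 4 gives $\Gamma_M=\Gamma_X$. Otherwise put $t=J_X(K)/K$, so that $\varphi_X(t)\le2Kt$.

Let $\mu$ be the spectrum of $\Gamma_X$. Let $W=I+B$ have the same eigenvectors as $\Gamma_X$, with eigenvalues $\max(1,\sqrt{\mu_a/t})$. Then

$$\|XW^{-1}\|_F^2=\varphi_X(t)\le2Kt,\qquad\operatorname{rank}B\le2K,\qquad tB^2\preceq\Gamma_X .$$

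Apply Eq.(15) to the data set $XW^{-1}$. Its Gram matrix changes by a matrix $\Delta$ with $\operatorname{tr}\Delta=0$ and $\|\Delta\|\le16dKt/k\le\varepsilon t/5$. The same factors applied to $X$ give $\Gamma_M-\Gamma_X=W\Delta W$.

Put $Q=I-\Pi$ and $c=\operatorname{cost}_X(\Pi)$. Then $c\ge J_X(K)=Kt$ and $\|QB\|_F^2\le c/t$. The nuclear norm of $QB$ is therefore at most $\sqrt{2Kc/t}$. Using $\operatorname{tr}(Q\Delta)=-\operatorname{tr}(\Pi\Delta)$, we obtain

$$\begin{aligned}|\operatorname{tr}(QW\Delta W)|&\le|\operatorname{tr}(\Pi\Delta)|+2|\operatorname{tr}(QB\Delta)|+|\operatorname{tr}(BQB\Delta)|\\&\le\frac{\varepsilon t}5\Big(K+2\sqrt{2Kc/t}+\frac ct\Big)\ \le\ \frac{2+2\sqrt2}{5}\,\varepsilon c\ \le\ \varepsilon c .\end{aligned}$$

(b) Let $m=\lceil K/(2d\varepsilon)\rceil-1$, and let $e_0,\dots,e_m$ be orthonormal. For each mode $i$ and each $1\le a\le m$, take the rank-one tensor with $e_a$ in mode $i$ and $e_0$ in all other modes. Then $\Gamma_X=I_{dm}$.

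The $m$ cores belonging to mode $i$ span at most $k_i$ dimensions. If $k_i\le m-K$, some $\Pi$ of rank $K$ has $M\Pi=0$, so $\operatorname{cost}_M(\Pi)=\operatorname{cost}_M(0)$. The true costs are $dm-K$ and $dm$. Eq.(19), with or without an added constant, would give $K\le2\varepsilon dm$, contrary to the choice of $m$. Thus $k_i\ge m-K+1\ge K/(4d\varepsilon)$. □

## 4. Results for two families of spectra

We now evaluate the bounds for two standard models of eigenvalue decay. Implied constants may depend on $d$ and on the decay parameter. The vector column of Table 1 follows directly from Proposition 2.

| spectrum | vectors, $k$ components | tensors ($d\ge2$), cores of side $k$ |
|---|---|---|
| $\lambda_a=a^{-\alpha}$, $\alpha>1$ | $\Theta(k^{-\alpha})$ | $\Theta\big(k^{-\alpha}(\log k)^{\alpha/2}\big)$ |
| $\lambda_a=\theta^a$, $0<\theta<1$ | $\Theta(\theta^k)$ | $\theta^{(1+o(1))k/\sqrt2}$ |

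Table 1. Optimal worst-case Gram error $E_d(k;\lambda)$ as $k\to\infty$.

### 4.1. Power-law spectra

Let $\lambda_a=a^{-\alpha}$ with $\alpha>1$, and put $L=\tau^{-2/\alpha}\ge2$. The sum $\sum_b\min(1,(L/(ab))^\alpha)$ has order $L/a$ for $a\le L$, and order $(L/a)^\alpha$ for $a>L$. Summing over $a$ gives $s_\lambda(\tau)=\Theta(L\log L)$.

Hence $\omega_\lambda(x)=\Theta\big((x^2/\log x)^{-\alpha/2}\big)$. The two sides of Eq.(6) have the same order, which gives the first row of Table 1.

### 4.2. Geometric spectra

Here the constants multiplying $k$ in Eq.(6) affect the exponent. A second construction finds the exact one.

**Theorem 9** *Fix $d\ge2$ and $0<\theta<1$, and let $\lambda_a=\theta^a$. As $k\to\infty$,*

$$\theta^{\,k/\sqrt2+O(k^{2/3})}\ \le\ E_d(k;\lambda)\ \le\ O(\log k)\,\theta^{\,k/\sqrt2}.$$

*Proof.* **A) Upper bound.** For a positive integer $L$,

$$s_\lambda(\theta^{L/2})=\sum_{j\ge2}(j-1)\min(1,\theta^{j-L})=\frac{L^2}2+O(L).$$

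This is at most $k^2$ for some $L=\sqrt2\,k-O(1)$. Now apply Eq.(16) and Lemma 1(b).

**B) The images.** As in §2.4, we may take $d=2$. Put

$$p=\lceil k^{1/3}\rceil,\quad m=\Big\lceil\frac{k+1}p\Big\rceil,\quad n=pm,\quad g=\frac{p(p+1)}2,\quad q=\lceil\sqrt2\,(p+1)\rceil+1 .$$

Then $k<n\le k+p$ and $q\le\sqrt2\,p+4$.

The images have rows $0,1,\dots,n$. Divide rows $1,\dots,n$ into $p$ blocks of size $m$, and let $\iota_u$ embed $\mathbb R^m$ as block $u$. There are $g$ columns, indexed by the pairs $c=(u,v)$ with $1\le u\le v\le p$.

The number of integer pairs $1\le\alpha<\beta$ with $\alpha+\beta\le q$ is $\lfloor(q-1)^2/4\rfloor\ge g$. Assign a different such pair $(\alpha_c,\beta_c)$ to each column. For $1\le\gamma\le q$ and $z\in\mathbb R^m$, define

$$A_\gamma(z)=\sum_{c=(u,v):\ \alpha_c=\gamma}(\iota_uz)f_c^T+\sum_{c=(u,v):\ \beta_c=\gamma}(\iota_vz)f_c^T .$$

This is linear in $z$, vanishes in row 0, and satisfies $\|A_\gamma(z)\|_F^2\le g\|z\|^2$. The images $A_{\alpha_c}(z)$ and $A_{\beta_c}(z')$ can both be nonzero only in column $c$.

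Let $w_\gamma=\theta^{g+\gamma m}/g$ for $0\le\gamma\le q$. The data set begins with the $g$ images $\sqrt{w_0}\,e_0f_c^T$. For $\gamma=1,\dots,q$ in turn, it continues with the $m$ images $\sqrt{w_\gamma}\,A_\gamma(z)$, where $z$ runs through the standard basis of $\mathbb R^m$. The $\ell$-th image has squared norm at most $\theta^\ell$, so the data set lies in $\mathcal C_2(\lambda)$ by Lemma 1.

**C) The error of any factors.** Let $k_1\le k$. Write the Gram error as $\eta w_*$, where $w_*=\theta^{g+qm/2}/g$. Note that $w_*\le w_0$ and $w_*\le\sqrt{w_{\alpha_c}w_{\beta_c}}$ for every $c$. We show that $\eta\ge1/(3pg)$, and may assume $\eta<1$.

By Eq.(8), the first $g$ images give $\|Z_{00}Z'-I\|\le\eta$. Thus $Z_{00}>0$. After rescaling $Z$ and $Z'$ by reciprocal constants, we have $\|Z'-I\|\le\eta$.

Let $\tilde Z$ be the restriction of $Z$ to rows and columns $1,\dots,n$. Fix $c=(u,v)$ and unit vectors $z,z'$, and put $A=A_{\alpha_c}(z)$ and $B=A_{\beta_c}(z')$. Then

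$$|\langle ZAZ'-A,B\rangle|\le\eta,\qquad|\langle ZA(Z'-I),B\rangle|\le g\eta\|\tilde Z\|,$$

while $\langle ZA-A,B\rangle=z^T(\tilde Z-I)_{uv}z'$, where the subscript denotes an $m\times m$ block. By symmetry, every block of $\tilde Z-I$ has norm at most $\eta(1+g\|\tilde Z\|)$.

Put $y=\|\tilde Z-I\|$. Since $\operatorname{rank}\tilde Z\le k<n$, we have $y\ge1$. Therefore

$$y\le p\eta\,\big(1+g(1+y)\big)\le3pg\,\eta\,y,$$

which gives $\eta\ge1/(3pg)$. The Gram error is thus at least $\theta^{g+qm/2}/(3pg^2)$. Finally,

$$g+\frac{qm}2\ \le\ g+\frac n{\sqrt2}+2m\ =\ \frac k{\sqrt2}+O(k^{2/3}),$$

and the polynomial factor $3pg^2$ is absorbed in the exponent. □

## 5. Conclusion

We have determined how well D-1 reduction can preserve the Gram matrix in spectral norm, in the worst case over data sets whose PCA error curve is at most a given one. For fixed order, the required subspace size is $\sqrt{s_\lambda(\tau)}$ up to constant factors and rounding. The obstruction beyond the vector case comes from inner products between strong and weak components. Weighted factors attain the bound, and they support K-means on the cores with size $O(dK/\varepsilon)$ per mode. Our upper bounds carry a factor $d$ that the lower bounds do not, and we do not know whether it is necessary.
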